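# Counting Lemmas in Idealised Compositional Symbolic Execution: From Decreasing Measures to Ordinal Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution (CSE) leaves induction to the user, who writes recursive lemmas and justifies each by a decreasing measure. In arithmetic, any number of inductions can be merged into one. We ask how many recursive lemmas a CSE proof needs. We work in a calculus that transcribes the lemma mechanism of Tamil Kumaran, Lööw, and Gardner for linear memory and symbolic-heap assertions. It is idealised by a perfect solver for pure queries, all total computable logical functions, and explicit existential witnesses. For this calculus we prove: (1) for $k\ge1$, a statement is verifiable with at most $k$ recursive lemmas exactly when the unfolding of its hypothesis admits a computable countdown from a fixed ordinal below $\omega^{k+1}$; (2) for every $k\geq 1$, a statement about length-prefixed messages needs exactly $k$ recursive lemmas; (3) one recursive lemma proves every valid statement whose hypothesis uses predicates that recurse on a computable size of their arguments; and (4) for shape predicates, built from equalities and records of one width, lemmas prove nothing beyond finitely many folds and unfolds, and concatenation of list segments cannot be verified at all.

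## 1 Introduction

Compositional symbolic execution (CSE) verifies programs against separation-logic specifications. The engine keeps track of memory and of user-defined predicates, and an SMT solver answers its pure queries. Facts that need induction are supplied by the user as *lemmas*. Their proofs are ghost programs that fold and unfold predicates, branch, and apply lemmas.

Tamil Kumaran, Lööw, and Gardner [15] recently added lemmas to the mechanised CSE theory of Lööw et al. [10] and proved them sound. Lemmas are verified one at a time. A proof may apply earlier lemmas freely, and it may apply its own lemma when a *measure* decreases. The measure is a natural-number expression over the lemma's variables, and it may call any terminating logical function.

Soundness does not say what this mechanism can prove, or with how much help. We ask:

> How many recursive lemmas are needed to verify a given statement, if the user may choose the auxiliary lemmas, predicates, and logical functions, and the solver never fails?

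We write $\operatorname{ind}(L)$ for this number, and put $\operatorname{ind}(L)=\infty$ if the statement $L$ cannot be verified. Two gaps in our understanding stand in the way of an answer.

### 1.1 The Counting Gap

Proofs about nested data usually have one lemma for each layer. It is not clear whether this is necessary. An auxiliary predicate can store an arbitrary collection of resources, and a measure can perform an arbitrary terminating computation, so one might expect a single lemma to simulate all the others.

*Previous work.* In arithmetic this expectation is correct: Gentzen [7] merged several inductions into one. Restricted induction rules do give strict hierarchies [2, 13], but these are separated by growth rates of functions. Growth rates cannot separate anything here, because every total computable function is already available.

### 1.2 The Measure Gap

A measure is evaluated when a lemma is entered. It cannot see values that are still hidden inside a folded predicate. The predicates verified in [15] expose their contents as a parameter, as in $\mathsf{list}(x,\alpha)$, so the length of $\alpha$ is available. A list segment $\mathsf{ls}(x,y)$ has no such parameter. The obvious proof of
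$$\mathsf{ls}(x,y)\star\mathsf{ls}(y,z)\Rightarrow\mathsf{ls}(x,z)$$
therefore has no measure, but this alone does not rule out an indirect proof.

*Previous work.* Elad, Murali, and Shoham [3] show that folding and unfolding are sound for a weak semantics with infinite heaps, and complete for its theory-free, quantifier-free fragment. This explains failures of proofs without induction. It does not determine what recursive lemmas add.

### 1.3 Contributions

We close both gaps for the calculus of Sec. 3. Its idealisations all favour the user. They strengthen our lower bounds, and they are assumptions of our general upper bounds.

**An exact characterisation (Sec. 4).** We define *clocks*, which count down the rounds of unfolding after which a hypothesis can be folded into the conclusion. For $k\ge1$, we prove that $\operatorname{ind}(L)\le k$ exactly when $L$ has a computable clock bounded by $\omega^k\cdot c$ for some $c\in\mathbb N$. The theorem extends to lexicographic measures and to ordinal measures below $\varepsilon_0$.

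**Lemma counts (Sec. 5).** From the characterisation we derive that:

1. one recursive lemma suffices for valid statements whose hypothesis predicates recurse on a computable size, and one axiom scheme extends this to all valid statements;
2. the hierarchy is strict, already for statements that use only linear arithmetic;
3. it remains strict for predicates with at most one way to unfold; and
4. for statements about shape predicates, $\operatorname{ind}$ is either $0$ or $\infty$.

## 2 Overview

### 2.1 Proofs as Interactive Programs

Give a lemma concrete arguments and run its proof. Every step is determined except the unfolding of a predicate, which reveals a disjunct and its existential witnesses. We let an opponent choose these. Logical functions can compute anything from the values revealed so far, but they cannot predict the opponent's next choice.

A recursive lemma must bound its depth of recursion on entry. Each of its calls may invoke an earlier recursive lemma, which sets a new bound using newly revealed values. Thus each recursive lemma contributes one factor of $\omega$ to the ordinal length of the interaction.

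### 2.2 Clocks by Example

Consider $n$ consecutive records, each consisting of a length followed by that many cells. With all variables ranging over naturals, one description is:
$$\begin{aligned}
\mathsf{arr}(x,n)&=(n=0)\vee\exists v.\ n>0\star x\mapsto v\star\mathsf{arr}(x+1,n-1),\\
\mathsf{recs}(x,n)&=(n=0)\vee\exists v.\ n>0\star x\mapsto v\star\mathsf{arr}(x+1,v)\star\mathsf{recs}(x+1+v,n-1).
\end{aligned}$$
Suppose we want to show that this memory is a contiguous buffer. The usual proof has a lemma for each predicate. However, $n$ unfoldings of $\mathsf{recs}$ reveal all the lengths, and these bound the remaining work. The countdown stays below $\omega\cdot2$, and one recursive lemma suffices.

The same heaps can be described in the style of a parser, by one predicate that counts the remaining records and the remaining cells of the current record. Now each length is revealed only after the previous record has been traversed. The countdown must start from at least $\omega\cdot n$, and two recursive lemmas are necessary. Table 1 summarises our results.

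**Table 1.** Recursive lemmas needed in the calculus of Sec. 3, with natural-number measures.

| Statement | $\operatorname{ind}$ | Sec. |
|---|---|---|
| Valid, hypothesis predicates recurse on a computable size | at most $1$ | 5.1 |
| A parser-style message of depth $k$ is a buffer | $k$ | 5.2 |
| The same, with the depth as a parameter | $\infty$ | 5.2 |
| Any shape statement | $0$ or $\infty$ | 5.4 |
| Concatenation of list segments without contents | $\infty$ | 5.4 |

## 3 Background: The Lemma Calculus

We present lemma verification [15, Sec. 4.3 and App. B.2] as a calculus whose derivations are symbolic execution trees.

### 3.1 Syntax

Fix an effectively presented set of finite values. It contains $\mathsf{nil}$, the Booleans, and the naturals, and it is closed under forming lists. It may also contain rationals, strings, and values of fixed algebraic data types. A *term* denotes a total computable function of its variables, and every such function is allowed. A *condition* is a Boolean-valued term. We write $\varphi\models\psi$ if every valuation satisfying $\varphi$ satisfies $\psi$.

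An *atom* is a cell $t\mapsto t'$ or a predicate atom $p(\vec t)$. Its *kind* is $\mapsto$ or $p$. A *clause* has the form
$$\exists\vec y.\ \varphi\star A_1\star\dots\star A_n,$$
where $\varphi$ is a condition and the $A_i$ are atoms. An *assertion* is a finite disjunction of clauses. There are finitely many predicates, each defined by an assertion over its parameters, called its *body*. Definitions may be mutually recursive. A *statement* has the form $\forall\vec x.\ P\Rightarrow Q$, where the *parameters* $\vec x$ include all free variables of the assertions $P$ and $Q$.

### 3.2 Semantics of Assertions

A *bag* is a finite list of atoms whose arguments are values. We compare bags up to reordering. A bag *clashes* if it contains a cell whose address is not a natural, or two cells with the same address.

Fix values for the free variables of an assertion. An *instance* of the assertion is a choice of a clause and of witnesses that make the clause's condition true. The bag of the instance is obtained by evaluating the clause's atoms. We write $B\to B'$ if $B'$ results from $B$ by replacing one predicate atom with the bag of an instance of its body.

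A heap is a non-clashing bag of cells. It satisfies an assertion exactly when it is reachable by $\to^*$ from the bag of an instance of that assertion. This is the usual inductive semantics. A statement is *valid* if, for all parameter values, every heap satisfying $P$ satisfies $Q$.

### 3.3 Lemma Verification

A *goal* $(\varphi,S)$ consists of a path condition and a finite multiset of atoms. We say that $S$ *matches* an assertion $A$ under $\varphi$ if there are a clause $\exists\vec y.\ \psi\star T$ of $A$, terms $\vec u$, and a kind-preserving bijection between $S$ and $T[\vec u/\vec y]$, such that $\varphi$ entails $\psi[\vec u/\vec y]$ and the equality of corresponding arguments.

A *derivation* for $\forall\vec x.\ P\Rightarrow Q$ is a finite tree of goals built by four rules.

- **Done.** The goal $(\varphi,S)$ has no children, and $S$ matches $Q$ under $\varphi$.
- **Clash.** The goal has no children, and $S$ clashes under every valuation satisfying $\varphi$. This covers unsatisfiable $\varphi$.
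- **Split.** The children are $(\varphi\wedge\psi,S)$ and $(\varphi\wedge\neg\psi,S)$, for any condition $\psi$.
- **Use.** Choose an available statement $\forall\vec z.\ A\Rightarrow A'$, terms $\vec t$, and a partition $S=S_0\uplus S_1$ such that $S_1$ matches $A[\vec t/\vec z]$ under $\varphi$. There is one child $(\varphi\wedge\psi,\,S_0\uplus T)$ for each clause $\exists\vec y.\ \psi\star T$ of $A'[\vec t/\vec z]$, with $\vec y$ fresh.

Terms may mention the parameters and the witnesses introduced so far on the branch. The derivation records all choices of terms, clauses, and bijections.

The available statements are the *unfolds* $p(\vec z)\Rightarrow\text{body}$, the *folds* $\text{body}\Rightarrow p(\vec z)$, the earlier lemmas, and the lemma being proved. The last of these requires $\varphi\models M[\vec t/\vec x]<M$, where the term $M$ over $\vec x$ is the lemma's measure. A *proof* gives, for each clause $\exists\vec y.\ \psi\star T$ of $P$, a derivation with root $(\psi,T)$. A lemma is *recursive* if its proof uses the lemma itself.

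A *development* of $L$ is a finite list of lemmas with proofs, ending in $L$. It may define auxiliary predicates. We define $\operatorname{ind}(L)$ as the least number of recursive lemmas in a development of $L$ whose measures are naturals.

*Ordinal measures.* Our proofs also handle larger measures. All ordinals are below $\varepsilon_0$ and are coded as values by their Cantor normal forms. A development has *profile* $(\alpha_1,\dots,\alpha_k)$, where each $\alpha_i\geq1$, if it has $k$ recursive lemmas and the $i$th measure takes values below $\omega\cdot\alpha_i$. The *strength* of the profile is $\alpha_1+\dots+\alpha_k$. Natural-number measures have $\alpha_i=1$, so the strength is then the number of recursive lemmas. A lexicographic pair of naturals has $\alpha_i=\omega$.

### 3.4 Relation to the CSE Engine

Use corresponds to a consume followed by a produce. Done corresponds to the final consume with its leak check, and Clash to the state satisfiability check. Split covers ghost conditionals, ghost matches, and branching inside consume. An expression that may error is represented by a total term together with a definedness condition. Our assertions omit $\mathsf{True}$ and implication between spatial assertions.

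The calculus makes three idealisations.

1. Every true entailment between conditions is available.
2. Every total computable function is a term. The logical functions of [15] are recursive programs assumed to terminate, so they are all included.
3. A proof may name the witnesses introduced by produce and supply those needed by consume. The engine finds the latter by matching plans.

Our lower bounds therefore hold for any engine whose successful verifications translate into derivations. We have not formalised this translation against the Rocq development of [15], and all theorems below are about the calculus.

## 4 Clocks: An Exact Account of Measures

### 4.1 Plays and Clocks

Fix a statement $L=\forall\vec x.\ P\Rightarrow Q$. A *play* consists of parameter values $\vec v$, an instance of $P$ at $\vec v$, and finitely many *rounds*. A round chooses an instance of the body of every predicate atom in the current bag, and replaces all these atoms at once. We write $B_s$ for the last bag of a play $s$. An *extension* of $s$ has one more round. If $B_s$ has no predicate atoms, the only extension leaves it unchanged. If some body has no instance, there is no extension. Plays, with all their witnesses, form a decidable set.

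A play $s$ is *closed* if $B_s$ clashes, or if $B\to^*B_s$ for the bag $B$ of some instance of $Q$ at $\vec v$. The second case says that $B_s$ can be folded into the conclusion. Extensions of closed plays are closed.

A *clock* for $L$ is a total computable map $\rho$ from plays to ordinals such that:

- **(C1)** if $\rho(s)=0$, then $s$ is closed;
- **(C2)** if $\rho(s)>0$, then $\rho(s')<\rho(s)$ for every extension $s'$ of $s$.

It is a *$\delta$-clock* if, for some $c\in\mathbb N$, all its values are below $\omega^\delta\cdot c$.

**Theorem 4.1 (Clock Extraction).** *If $L$ has a development of strength $\delta\ge0$, then $L$ has a $\delta$-clock.*

**Theorem 4.2 (Lemma Synthesis).** *Let $(\alpha_1,\dots,\alpha_k)$ be a profile of strength $\delta$, with $k\ge1$. If $L$ has a $\delta$-clock, then $L$ has a development with this profile and one auxiliary predicate.*

**Corollary 4.3 (Lemma Count).** *For $k\ge1$, we have $\operatorname{ind}(L)\le k$ if and only if $L$ has a $k$-clock.*

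The corollary is the case $\alpha_i=1$. In the proofs, $\oplus$ denotes the natural sum, which adds Cantor normal forms coefficient by coefficient. It is associative, commutative, and strictly monotone.

### 4.2 From Developments to Clocks

*Proof of Theorem 4.1.* We define concrete runs of the development, rank them, and then run them against plays.

*Runs.* Number the lemmas in order. A *frame* consists of a lemma, a node $(\varphi,S)$ of one of its derivations, and a valuation $\theta$ satisfying $\varphi$. A run maintains a stack of frames, in which every frame below the top is suspended at a lemma application. The *current bag* consists of $S\theta$ for the top frame and the unconsumed part $S_0\theta$ of each suspended frame. The rule at the top node determines the next step.

- At Split, the frame moves to the child whose condition $\theta$ satisfies.
- At a fold, it moves to the only child.
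- At an unfold, it requests an instance of the body of the consumed atom. It moves to the child for that clause and adds the witnesses to $\theta$.
- At a lemma application, the recorded terms evaluate to parameter values and an instance of the callee's hypothesis. A frame with these values is pushed, at the root of the callee's derivation for that clause.
- At Done, the recorded terms evaluate to an instance of the conclusion. The frame is popped. The caller moves to the child for that clause and adds the witnesses to its valuation. If there is no caller, the run *stops*.
- At Clash, the run *stops*.

Each step is computable and preserves $\theta\models\varphi$. Only folds and unfolds change the current bag.

*Ranks.* The height of a node is the number of nodes on a longest path from it to a leaf. Let $e$ bound all heights in the development. Let $r(l)$ be the sum, in order, of the $\alpha_i$ belonging to recursive lemmas strictly before lemma $l$.

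Consider a frame of lemma $l$ whose measure has value $\omega\cdot a+b$, with $b$ finite. If the lemma is not recursive, take $a=b=0$. The *unit* of the frame is
$$u=\omega^{r(l)+a}\cdot(e+1)^{l+b}.$$
At a node of height $h$, the frame has *weight* $u\cdot h$ if it is on top, and $u\cdot(h-1)$ if it is suspended. The *rank* of a stack is the natural sum of its weights. It is always positive.

We claim that every step lowers the rank. Splits, folds, and unfolds lower the height of the top frame. A return removes a positive weight and does not increase the caller's weight. An application takes one unit $u$ from the caller and adds a frame of weight at most $u'\cdot e$, where $u'$ is the unit given by the callee's data $l',a',b'$. We have $u'\cdot e<u$ in each of the four possible cases.

1. If $l'=l$ and $a'<a$, the exponent of $\omega$ is smaller.
2. If $l'=l$, $a'=a$, and $b'<b$, the exponents agree and $e(e+1)^{l+b'}<(e+1)^{l+b}$.
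3. If $l'<l$ and lemma $l'$ is recursive, then $r(l')+a'<r(l)$, so the exponent is smaller.
4. If $l'<l$ and lemma $l'$ is not recursive, the exponent is no larger and $e(e+1)^{l'}<(e+1)^{l+b}$.

This proves the claim. Let $L$ be lemma $l$. The rank of an initial stack has exponent below $\delta$ if $L$ is recursive, and is at most $\omega^\delta\cdot e(e+1)^l$ otherwise. Hence all ranks are below $\omega^\delta\cdot(e+1)^{l+1}$.

*Running against a play.* A play $s$ determines a finite forest of atoms. Its roots form the initial bag. A predicate atom replaced during $s$ is *expanded*: it is labelled by the chosen instance, and its children, if any, are the atoms of that instance. The unexpanded nodes form $B_s$.

Start the run of $L$ with the parameters and initial instance of $s$. We maintain a forest whose roots are the current bag and whose unexpanded nodes are $B_s$.

- A fold places a new root above the consumed roots, expanded by the instance that was matched.
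- An unfold of an expanded root receives the instance at that root, and the root is deleted.
- At an unfold of an unexpanded root, the run *waits*.

Ranks decrease, so the run stops or waits after finitely many steps. Define $\rho(s)=0$ if it stops, and let $\rho(s)$ be the rank of the waiting stack otherwise. This map is total, computable, and bounded as required.

Suppose the run stops with current bag $B$. The forest shows that $B\to^*B_s$. At Clash, $B$ clashes, and hence so does $B_s$. At the outermost Done, $B$ is the bag of an instance of $Q$. This proves (C1).

Suppose the run waits, and let $s'$ extend $s$. The forest of $s'$ is that of $s$ with every unexpanded predicate node expanded. The run against $s'$ therefore repeats the run against $s$ and then takes at least one more step. This proves (C2). ∎

### 4.3 From Clocks to Developments

*Proof of Theorem 4.2.* Let $\rho$ be a clock with values below $\omega^\delta\cdot c$, and note that $\delta\ge1$. A derivation can touch only boundedly many atoms between lemma applications, whereas a round touches all of them. We first break rounds into small instructions without raising the exponent $\delta$. We then express one instruction as a lemma and iterate it.

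*A machine.* Let $m\ge2$ bound the number of atoms in a clause of $P$, $Q$, or a predicate body. The machine holds a bag as an ordered list with a cursor. An instruction does one of the following:

- skips;
- moves the cursor one place;
- exchanges the two atoms after the cursor;
- unfolds the atom after the cursor, using an instance supplied by the opponent;
- folds the atoms after the cursor into a specified predicate atom, using a specified instance.

A state is *final* if the first one or two atoms after the cursor clash, or if the cursor is at the left end and the list is the bag of a specified instance of $Q$.

The machine starts from parameter values and an instance of $P$, and it records the play $s$ made so far. While $\rho(s)>0$, it performs a round. It sweeps to the right, unfolding each predicate atom of $B_s$, then returns to the left end and skips once. If $B_s$ has $n$ atoms, the new list has at most $mn$ atoms, and the round takes at most $n+2mn+1\le3m(n+1)$ instructions.

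When $\rho(s)=0$, the play is closed. Some finite sequence of moves, exchanges, and folds then leads to a final state, because adjacent exchanges generate all reorderings. The machine finds such a sequence by exhaustive search and executes it. We call this the *closing phase*.

*A rank for the machine.* In the closing phase, let $\sigma$ be the number of instructions that remain. During a round that began at $s$, write $\rho(s)=\lambda+j$, with $\lambda$ zero or a limit and $j$ finite. If $B_s$ has $n$ atoms and $i$ instructions of the round have been executed, so that $i<3m(n+1)$, put
$$\sigma=(\omega\oplus\lambda)+\big((4m)^{j+1}(n+1)-i\big).$$
This decreases within a round. It also decreases on entry to the closing phase, where it becomes finite, and whenever $\lambda$ decreases. In the remaining case, the next round has the same $\lambda$, with $j'<j$ and $n'\le mn$. Then
$$(4m)^{j'+1}(n'+1)\le(4m)^j\,m(n+1)\le(4m)^{j+1}(n+1)-3m(n+1),$$
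so $\sigma$ decreases here too. Thus every instruction lowers $\sigma$, states with $\sigma=0$ are final, and $\sigma<\omega^\delta\cdot(c+1)$.

Code a machine state, together with its history, as a value $z$. Replaying the history decides the condition $\mathsf{reach}(z)$ that $z$ is reachable. From a reachable $z$ we can compute the rank $\sigma(z)$, the parameters $\mathsf{par}(z)$, the next instruction, and the lists $\mathsf{left}(z)$ and $\mathsf{right}(z)$ of atom codes on each side of the cursor, nearest first. We make these functions total by giving them default values elsewhere.

*One instruction as a lemma.* The code $\ulcorner\kappa(\vec y)\urcorner$ of an atom is a list holding a tag for its kind and its arguments. The auxiliary predicate is
$$\mathsf{all}(\ell)=(\ell=[\,])\ \vee\ \bigvee_\kappa\exists\vec y,\ell'.\ \ell=\ulcorner\kappa(\vec y)\urcorner::\ell'\star\kappa(\vec y)\star\mathsf{all}(\ell'),$$
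where $\kappa$ ranges over $\mapsto$ and the original predicates. Put
$$I(z)=\mathsf{reach}(z)\star\mathsf{all}(\mathsf{left}(z))\star\mathsf{all}(\mathsf{right}(z)).$$
For ordinals $\beta$ and $\xi$, let $\beta|_\xi$ result from $\beta$ by deleting the terms of its Cantor normal form with exponent below $\xi$. Let $\mathsf{drop}(\xi,z,z')$ be the condition
$$\mathsf{par}(z')=\mathsf{par}(z)\ \wedge\ \big(\sigma(z')=0\ \vee\ \sigma(z')|_\xi<\sigma(z)|_\xi\big).$$
With $\delta_i=\alpha_1+\dots+\alpha_i$ and $\delta_0=0$, our lemmas are
$$\Lambda_i:\quad\forall\xi,z.\ \ \xi\le\delta_i\star I(z)\ \Rightarrow\ \exists z'.\ I(z')\star\mathsf{drop}(\xi,z,z')\qquad(0\le i\le k).$$

Lemma $\Lambda_0$ is not recursive. If $\sigma(z)=0$, take $z'=z$. Otherwise, split on the type of the next instruction, on the kinds of the at most $m$ atoms it touches, and, for a fold, on the predicate and clause. There are finitely many cases.

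In each case, unfold $\mathsf{all}$ until those atoms are exposed, discarding the wrong clauses by Clash. Perform the instruction and fold $\mathsf{all}$ again. The successor state is a computable function of $z$ and of the witnesses of any unfold just performed. It is therefore a term, and we supply it to Done. Its rank is smaller, as required.

*Iteration.* Let $i\ge1$. If $\xi\le\delta_{i-1}$, the proof of $\Lambda_i$ applies $\Lambda_{i-1}$. We set the measure $M(\xi,z)$ to $0$ in this case, and also on arguments that violate the conditions of the hypothesis.

Otherwise, let $\eta$ be the largest ordinal in $[\delta_{i-1},\xi)$ that either equals $\delta_{i-1}$ or is an exponent of $\sigma(z)$. Write $\eta=\delta_{i-1}+a$, so that $a<\alpha_i$. Let $b\ge0$ be the coefficient of $\omega^\eta$ in $\sigma(z)$, and set
$$M(\xi,z)=\omega\cdot a+b+1<\omega\cdot\alpha_i.$$

First apply $\Lambda_i$ to $(\eta,z)$, obtaining $z'$. The measure of this call is $0$ if $a=0$, and is below $\omega\cdot a$ otherwise, so the call is allowed. If $\mathsf{drop}(\xi,z,z')$ holds, we are done.

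If it does not, then $\sigma(z')|_\eta<\sigma(z)|_\eta$ and $\sigma(z')|_\xi\geq\sigma(z)|_\xi$. Truncation is monotone, so $\sigma(z')|_\xi=\sigma(z)|_\xi$. By the choice of $\eta$,
$$\sigma(z)|_\eta=\sigma(z)|_\xi+\omega^\eta\cdot b,\qquad\text{and hence}\qquad\sigma(z')|_\eta=\sigma(z)|_\xi+\omega^\eta\cdot b'\quad\text{for some }b'<b.$$
The ordinal selected for $(\xi,z')$ is therefore either below $\eta$, or equal to $\eta$ with coefficient $b'$. In both cases $M(\xi,z')<M(\xi,z)$. Apply $\Lambda_i$ to $(\xi,z')$, obtaining $z''$. Since $\sigma(z')|_\xi=\sigma(z)|_\xi$, we get $\mathsf{drop}(\xi,z,z'')$. This proves $\Lambda_i$.

*The statement $L$.* For each clause of $P$, the initial machine state $z_0$ is a term in the parameters and witnesses. Finitely many folds give $I(z_0)$. Now apply $\Lambda_k$ with $\xi=\delta$, $c+1$ times in succession. The coefficient of $\omega^\delta$ in $\sigma(z_0)$ is at most $c$. Each application lowers this coefficient or gives rank $0$, and rank $0$ persists.

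We therefore obtain $I(z)$ for a final state $z$ with $\mathsf{par}(z)=\vec x$. Split on the finitely many forms of a final state. In each case, boundedly many unfolds of $\mathsf{all}$ lead to Clash or Done. The only recursive lemmas are $\Lambda_1,\dots,\Lambda_k$, and they have the required profile. ∎

## 5 Applications: Counting Lemmas

### 5.1 Predicates That Carry Their Size

Call $P$ *$\delta$-ranked* if the atoms $p(\vec v)$, for the predicates $p$ on which $P$ depends, have computable ordinal *sizes* with two properties. All sizes are below some $\omega^\delta\cdot c$, and every predicate atom in an instance of the body of $p(\vec v)$ is smaller than $p(\vec v)$.

The list and tree predicates of [15] are $1$-ranked by the size of their contents. So are $\mathsf{arr}$ and $\mathsf{recs}$ from Sec. 2.2, with sizes $n$ and $\omega+n$. The same construction handles any fixed number of layers.

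**Theorem 5.1 (Ranked Completeness).** *Let $\delta\ge1$. Every valid statement with a $\delta$-ranked hypothesis has a $\delta$-clock. In particular, every valid statement $L$ with a $1$-ranked hypothesis has $\operatorname{ind}(L)\le1$.*

*Proof.* Let $\rho(s)=0$ if $B_s$ has no predicate atoms. Otherwise, let $\rho(s)$ be the successor of their largest size. A round replaces each predicate atom by smaller ones, which gives (C2). If $\rho(s)=0$ and $B_s$ does not clash, then $B_s$ is a heap satisfying $P$. By validity it satisfies $Q$, so $s$ is closed. The last claim follows from Corollary 4.3. ∎

This identifies a small extension that makes the calculus complete. For each predicate $p$, define $p^\sharp(n,\vec z)$ from the body of $p$ by requiring $n$ to be a positive natural and replacing each $q(\vec t)$ with $q^\sharp(n-1,\vec t)$. The *height axioms* are the valid statements $p(\vec z)\Rightarrow\exists n.\ p^\sharp(n,\vec z)$.

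**Corollary 5.2 (Completeness with Height Axioms).** *If the height axioms are available to Use, every valid statement has a development with one recursive lemma, whose measure is a natural.*

*Proof.* Let $P^\sharp$ replace each predicate atom $p(\vec t)$ of $P$ by $p^\sharp(n,\vec t)$, with a fresh existential $n$ for each atom. The same heaps satisfy $P$ and $P^\sharp$. Moreover, $P^\sharp$ is $1$-ranked by the first argument, read as $0$ when it is not a natural. Theorem 5.1 gives a development of $P^\sharp\Rightarrow Q$. To prove $P\Rightarrow Q$, use a height axiom on each predicate atom and then apply this lemma. ∎

### 5.2 Length-Prefixed Messages

In this subsection all variables range over naturals, and we leave the corresponding conditions implicit. A message of depth $k$ is read with counters $\vec n=(n_1,\dots,n_k)$, where $n_1$ is the innermost. Let $\vec n^{\,i,v}$ result from $\vec n$ by decrementing $n_i$ and, if $i>1$, setting $n_{i-1}$ to $v$. Let $\mathsf{first}_i(\vec n)$ say that $n_1=\dots=n_{i-1}=0$ and $n_i>0$. Define
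$$\begin{aligned}
\mathsf{msg}_k(x,\vec n)&=(\vec n=\vec 0)\ \vee\ \bigvee_{i=1}^k\exists v.\ \mathsf{first}_i(\vec n)\star x\mapsto v\star\mathsf{msg}_k(x+1,\vec n^{\,i,v}),\\
\mathsf{buf}(x,y)&=(x=y)\ \vee\ \exists z,v.\ y=z+1\star\mathsf{buf}(x,z)\star z\mapsto v.
\end{aligned}$$
A cell is payload when $i=1$ and a length prefix otherwise. Consider the statement
$$F_k:\quad\forall x,\vec n.\ \ \mathsf{msg}_k(x,\vec n)\Rightarrow\exists y.\ \mathsf{buf}(x,y).$$

**Theorem 5.3 (Strict Hierarchy).** *For every $k\ge1$, $\operatorname{ind}(F_k)=k$. The upper bound needs no auxiliary predicates, and its pure queries need only linear arithmetic and type tests.*

*Proof.* For the upper bound, we prove the following lemmas for $i=1,\dots,k$, with measure $n_i$:
$$G_i:\quad\mathsf{buf}(u,x)\star\mathsf{msg}_k(x,\vec n)\Rightarrow\exists y.\ \mathsf{buf}(u,y)\star\mathsf{msg}_k(y,0,\dots,0,n_{i+1},\dots,n_k).$$
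If $i>1$, first apply $G_{i-1}$ to clear the lower counters. If $n_i=0$, we are done. Otherwise unfold $\mathsf{msg}_k$, where only the clause for $i$ is satisfiable. Fold the new cell into $\mathsf{buf}$, and apply $G_i$ with the counter $n_i-1$. To prove $F_k$, fold $\mathsf{buf}(x,x)$, apply $G_k$, and unfold $\mathsf{msg}_k(y,\vec0)$.

For the lower bound, let $\rho$ be any clock for $F_k$, and put
$$|\vec n|=\omega^{k-1}\cdot n_k+\dots+\omega\cdot n_2+n_1.$$
Consider a play $s$ whose bag contains an atom $\mathsf{msg}_k(y,\vec n)$. Its cells have consecutive addresses, and no unfolding of $\mathsf{buf}$ contains $\mathsf{msg}_k$. So $s$ is not closed, and $\rho(s)>0$.

We show that $\rho(s)\ge|\vec n|$ by induction on $|\vec n|$. This is trivial for $\vec n=\vec0$. Otherwise, let $i$ be the first index with $n_i>0$. By (C2) and the induction hypothesis, $\rho(s)>|\vec n^{\,i,v}|$ for every $v$. If $i=1$, this ordinal is the predecessor of $|\vec n|$. If $i>1$, these ordinals have supremum $|\vec n|$. In both cases $\rho(s)\ge|\vec n|$.

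Taking $\vec n=(0,\dots,0,c)$ shows that $\rho$ reaches $\omega^{k-1}\cdot c$ for every $c$. Hence $F_k$ has no $(k-1)$-clock, and Theorem 4.1 gives $\operatorname{ind}(F_k)\ge k$. ∎

Let $F_\infty$ be the same statement for a single predicate $\mathsf{msg}(x,\ell)$, where $\ell$ is a list of counters of arbitrary length and a logical function computes the update.

**Corollary 5.4 (Lexicographic Pairs).** *We have $\operatorname{ind}(F_\infty)=\infty$. One recursive lemma measured by a lexicographic pair suffices for $F_\infty$, and also for every $L$ with $\operatorname{ind}(L)<\infty$.*

*Proof.* The lower bound above, applied to lists of length $k+1$, excludes a $k$-clock for each $k$. On the other hand, $F_\infty$ is valid and its hypothesis is $\omega$-ranked by the ordinal $|\ell|<\omega^\omega$ of its counters. It therefore has an $\omega$-clock. Every $k$-clock is also an $\omega$-clock. Now apply Theorem 4.2 with the profile $(\omega)$. ∎

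### 5.3 Deterministic Predicates

In $F_k$, the opponent chooses among infinitely many lengths. The hierarchy survives when there is no choice at all, because a clock must be computable.

**Theorem 5.5 (Deterministic Hierarchy).** *For each $1\le\delta<\varepsilon_0$, there is a statement $D_\delta$ that has a development with a given profile if and only if that profile has strength at least $\delta$. For each parameter value, $D_\delta$ has exactly one maximal play, and this play is finite.*

*Proof.* Let $(f_e)$ be a standard enumeration of the partial computable functions. For a list $\tau$ of naturals, say that $(e,\tau)$ *announces $\beta$ at time $t$* if $f_e(e,\tau)$ halts in exactly $t$ steps and outputs an ordinal $\beta<\omega^\delta$. Write $\tau t$ for $\tau$ extended by $t$. The decidable condition $\mathsf{good}(e,\tau,t)$ requires that:

- $(e,\tau)$ announces some $\beta$ at time $t$; and
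- if $\tau=\tau't'$, then $(e,\tau')$ announces some $\beta'>\beta$ at time $t'$.

Define
$$d(e,\tau)=\exists t.\ \mathsf{good}(e,\tau,t)\star d(e,\tau t),\qquad D_\delta:\quad\forall e.\ d(e,[\,])\Rightarrow\mathsf{false}.$$
A play is determined by its pair $(e,\tau)$, has at most one extension, and is never closed. Give initial plays the value $\omega^\delta$, and give any other play the successor of the ordinal announced in its last round. This is a $\delta$-clock. It follows that maximal plays are finite and, by Theorem 4.2, that every profile of strength at least $\delta$ suffices.

A development of smaller strength would give a clock $\rho$ with all values below $\omega^\delta$, by Theorem 4.1. Let $e$ be an index of the total function that sends $(e',\tau)$ to its clock value if it is a play, and to $0$ otherwise. No play is closed, so $\rho$ decreases at every extension. Every play $(e,\tau)$ can therefore be extended, using the running time of $f_e(e,\tau)$ as the witness. This contradicts the finiteness of maximal plays. ∎

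Without the computability requirement, $D_\delta$ would have a $1$-clock, namely one more than the number of remaining rounds.

The theorem also shows that the order of lemmas matters. A natural-number lemma followed by a lexicographic-pair lemma has strength $1+\omega=\omega$. The opposite order has strength $\omega+1$ and proves strictly more.

### 5.4 Shape Predicates

Fix a width $w\ge1$. A *record* $t\mapsto(t_0,\dots,t_{w-1})$ abbreviates the cells $(t+i)\mapsto t_i$ for $i<w$. We read $t+i$ as $t$ when $t$ is not a natural, in which case the record clashes. A statement is a *shape statement* if, in its two assertions and in all predicates on which they depend:

- cells occur only in records of width $w$;
- the arguments of records and predicate atoms are variables or $\mathsf{nil}$; and
- conditions are Boolean combinations of equalities between such arguments.

Auxiliary predicates and lemmas remain unrestricted.

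**Theorem 5.6 (Shape Collapse).** *If a shape statement has a development of any profile, then it has a proof with no lemma applications and no auxiliary predicates. In particular, its value of $\operatorname{ind}$ is $0$ or $\infty$.*

*Proof.* By Theorem 4.1, the statement has a clock. Call a play *canonical* if its parameters and witnesses are $\mathsf{nil}$ or multiples of $w$, and the distinct numbers among them first appear in the order $0,w,2w,\dots$. There are finitely many canonical initial plays, and each canonical play has finitely many canonical extensions.

The non-closed canonical plays thus form a finitely branching forest with finitely many roots. It has no infinite path, because the clock would decrease along it forever. By König's lemma, there is a $d$ such that every canonical play with $d$ rounds is closed.

We build the proof by unfolding symbolically for $d$ rounds and then splitting on all equalities among the variables and $\mathsf{nil}$. Consider a resulting goal $(\varphi,S)$, with variables $\vec y$. If $\varphi$ is unsatisfiable, use Clash. Otherwise $\varphi$ fixes an equality pattern, and the canonical valuation $\theta_0$ with this pattern satisfies $\varphi$. The bag $S\theta_0$ is then the bag of a closed play.

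Suppose $S\theta_0$ clashes. Records based at distinct multiples of $w$ are disjoint. So some record has base $\mathsf{nil}$, or two records have the same base. The equality pattern entails the same fact, and Clash applies.

Suppose instead that $S\theta_0$ does not clash. Then some finite forest unfolds an instance of $Q$ into $S\theta_0$. A finite set of naturals has at most one partition into intervals of length $w$, as one sees by repeatedly removing the interval that contains the least element. The records of this forest are therefore exactly the records of $S\theta_0$.

For each value $u$ that occurs in the forest as a parameter, a witness, or an argument of a record or predicate, choose a term $\hat u$ as follows.

- If $u=\mathsf{nil}$, take $\mathsf{nil}$.
- Otherwise, if $u=\theta_0(y)$ for some variable $y$, take such a variable.
- To the remaining values, assign the distinct terms $[\vec y\,],[[\vec y\,]],\dots$.

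The terms in the last group denote lists larger than the value of every variable. Hence, for every $\theta\models\varphi$, the map $u\mapsto\hat u\theta$ is injective, fixes $\mathsf{nil}$, and sends $\theta_0(y)$ to $\theta(y)$. It therefore preserves every condition in the forest, and it sends the unexpanded atoms to $S\theta$. Reading the forest from the leaves upwards, with the terms $\hat u$, gives a sequence of folds followed by Done. ∎

Finally, we return to the example of Sec. 1.2. Define
$$\begin{aligned}
\mathsf{ls}(x,y)&=(x=y)\vee\exists a,u.\ x\mapsto(a,u)\star\mathsf{ls}(u,y),\\
\mathsf{list}(x,\alpha)&=(x=\mathsf{nil}\wedge\alpha=[\,])\vee\exists a,u,\alpha'.\ \alpha=a::\alpha'\star x\mapsto(a,u)\star\mathsf{list}(u,\alpha').
\end{aligned}$$

**Corollary 5.7 (Unverifiable List Lemmas).** *The valid statements*
$$\mathsf{ls}(x,y)\star\mathsf{ls}(y,z)\Rightarrow\mathsf{ls}(x,z)\qquad\text{and}\qquad\mathsf{ls}(x,\mathsf{nil})\Rightarrow\exists\alpha.\ \mathsf{list}(x,\alpha)$$
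*have no development of any profile.*

*Proof.* Start with $x=0$ and $y=2$. Always choose the second clause of $\mathsf{ls}$, with a fresh even number for $u$. No bag clashes. For the first statement, every bag has two predicate atoms, whereas an unfolding of the conclusion has at most one. For the second, every bag contains an $\mathsf{ls}$ atom, whereas no unfolding of the conclusion does. In both cases we obtain an infinite chain of non-closed plays, so there is no clock. Theorem 4.1 completes the proof. ∎

## 6 Related Work

*Work on lemma mechanisms.* The mechanism we study is that of Tamil Kumaran et al. [15]. It adapts Nipkow's rule for total correctness [12], replacing well-founded relations by measure expressions. VeriFast can also justify recursion in lemmas by a smaller heap or by a smaller derivation of a predicate [9]. Our lower bounds do not apply to those rules. The height axioms of Sec. 5.1 express the familiar induction on derivations, and Corollary 5.2 adds that one recursive lemma then always suffices in our calculus.

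*Work on completeness.* The closest work is that of Elad et al. [3]. Our infinite chains of non-closed plays take the role of their rogue models, and their infinite list segments underlie Corollary 5.7. Their results concern folding and unfolding without induction. Ours allow recursive lemmas, auxiliary predicates, existential quantifiers, and standard arithmetic. They also expose failures such as $F_\infty$, in which every unfolding of the hypothesis is finite. Murali et al. [11] give a first-order completeness theorem for unfolding functional programs, and they interpret inductive lemmas as eliminating nonstandard models. We know of no earlier published characterisation of the number of lemmas that a separation-logic proof requires.

*Work on induction and ordinals.* Hetzl and Wong [8] discuss Gentzen's merging of inductions [7] from the viewpoint of automated theorem proving. Parsons [13] and Beklemishev [2] analyse restricted induction rules through their provably total functions.

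Several of our techniques have classical sources. The exchange between nested recursion on $\omega\cdot\alpha$ and iteration on $\omega^\alpha$ goes back to Tait [14] and was developed by Fairtlough and Wainer [4]. Our ranks and the lemmas $\Lambda_i$ adapt that idea. Apt and Plotkin [1] explain why countable nondeterminism calls for ordinal termination arguments. Computable ordinal countdowns, and diagonal arguments like that of Theorem 5.5, are familiar from mind-change bounds in learning theory [5]. The symmetry reduction in Theorem 5.6 is standard for structures that use only equality [6]. Our contribution is the exact correspondence between such countdowns and lemma developments, together with the resulting counts.

## 7 Conclusion

We have determined, for an idealised CSE lemma calculus, which statements can be verified with any given positive number of recursive lemmas. The number is governed by the order in which unfolding reveals information. No choice of solver, logical functions, or auxiliary predicates reduces it below the exponent of the best clock. One lemma suffices when the predicates of the hypothesis carry their size, parser-style predicates can require any number, and lemmas add nothing for shape predicates.

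Two questions remain open. The first is whether the general upper bound survives when witnesses must be found by matching plans. The second is whether clocks give a similarly exact account of total correctness for functions, which [15] verifies with the same measures.

## References

[1] K. R. Apt and G. D. Plotkin. Countable nondeterminism and random assignment. *J. ACM* 33(4), 1986.

[2] L. D. Beklemishev. Induction rules, reflection principles, and provably recursive functions. *Ann. Pure Appl. Logic* 85(3), 1997.

[3] N. Elad, A. Murali, and S. Shoham. Separating the wheat from the chaff: Understanding (in-)completeness of proof mechanisms for separation logic with inductive definitions. arXiv:2511.20193, 2025.

[4] M. V. H. Fairtlough and S. S. Wainer. Ordinal complexity of recursive definitions. *Inf. Comput.* 99(2), 1992.

[5] R. Freivalds and C. H. Smith. On the role of procrastination in machine learning. *Inf. Comput.* 107(2), 1993.

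[6] M. Bojańczyk, B. Klin, and S. Lasota. Automata theory in nominal sets. *Log. Methods Comput. Sci.* 10(3), 2014.

[7] G. Gentzen. Zusammenfassung von mehreren vollständigen Induktionen zu einer einzigen. *Arch. Math. Logik Grundlagenforsch.* 2, 1954.

[8] S. Hetzl and T. L. Wong. Some observations on the logical foundations of inductive theorem proving. *Log. Methods Comput. Sci.* 13(4), 2017.

[9] B. Jacobs, J. Smans, and F. Piessens. VeriFast: Imperative programs as proofs. *VSTTE Workshop on Tools and Experiments*, 2010.

[10] A. Lööw, S. H. Park, D. Nantes-Sobrinho, S.-É. Ayoun, O. Sjöstedt, and P. Gardner. Compositional symbolic execution for the next 700 memory models. *Proc. ACM Program. Lang.* 9(OOPSLA2), 2025. arXiv:2508.15576.

[11] A. Murali, L. Peña, R. Jhala, and P. Madhusudan. Complete first-order reasoning for functional programs. arXiv:2605.23022, 2026.

[12] T. Nipkow. Hoare logics for recursive procedures and unbounded nondeterminism. *CSL*, 2002.

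[13] C. Parsons. On n-quantifier induction. *J. Symb. Logic* 37(3), 1972.

[14] W. W. Tait. Nested recursion. *Math. Ann.* 143, 1961.

[15] S. Tamil Kumaran, A. Lööw, and P. Gardner. An end-to-end theory for compositional symbolic execution: From expressive specifications to SMT (extended version). arXiv:2611.28916, 2026.
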